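# Clipped Action Policy Gradient, One Coordinate at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Control environments often clip an agent's action to a box before executing it. Fujita and Maeda proved that their clipped action policy gradient (CAPG) has the same mean as the conventional estimator and no larger variance. We give a short proof that changes one action coordinate at a time. Each change is handled by expanding a square in one variable, so neither covariances between coordinates nor conditioning on the clipped action is needed. The same calculation gives unbiasedness, the exact variance reduction, and the equality condition in every dimension. It also identifies two degenerate cases that the original equality clause must exclude.

## 1. Introduction

Policy gradient methods are a standard approach to reinforcement learning with continuous actions (Williams, 1992; Sutton et al., 1999). The policy is commonly Gaussian while the actuators are bounded, so sampled actions are clipped. How far a sample overshoots a bound has no effect on the environment, yet it affects the conventional gradient estimate.

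Fujita & Maeda (2018) removed this dependence with CAPG. Their main result (Lemmas 3.3 and 3.4 of their paper) compares the means and variances of the two estimators and gives a necessary condition for equal variances. Eisenach et al. (2019) later analyzed a larger family of estimators and noted that CAPG is a conditional expectation of the conventional one.

In this study, we prove the result from one fact: the difference between the two scores of a coordinate vanishes between the bounds and has mean zero beyond each bound. Adding these differences to CAPG one at a time recovers the conventional estimator. Each addition preserves the mean and adds a nonnegative term to the variance. The only outside result used in this comparison is the Fubini–Tonelli theorem.

## 2. Preliminaries

Let $\pi_\theta(\mathbf u|s)$ be the probability density function (PDF) of an action $\mathbf u\in\mathbb R^d$ at state $s$, with $\theta$ in an open set. The conventional policy gradient estimator is
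$$Q^{\pi_\theta}(s,\mathbf u)\,\nabla_\theta\log\pi_\theta(\mathbf u|s),$$
where $Q^{\pi_\theta}$ is the state-action value function.

As in Fujita & Maeda (2018), we compare estimators at a fixed state and for one component of $\theta$. Equality of means and an inequality between second moments both survive averaging over states. We therefore drop $s$ and $\theta$ from the notation and write $\nabla$ for the chosen partial derivative. The symbols $\mathbb E$ and $\mathbb V$ denote the mean and variance over the action. Second moments and variances may be infinite.

For a nonnegative differentiable function $p$ of $\theta$, we set $\nabla\log p=0$ where $p=0$. Such a point is a minimum of $p$, so $p\,\nabla\log p=\nabla p$ holds everywhere.

The Fubini–Tonelli theorem says that an expectation over independent coordinates can be taken over any one coordinate first, provided the integrand is nonnegative or integrable.

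## 3. Clipped Action Policy Gradient

Coordinate $i$ is clipped to $[\alpha_i,\beta_i]$, where the bounds $\alpha_i<\beta_i$ may depend on the state but not on $\theta$. We call $(-\infty,\alpha_i]$ and $[\beta_i,\infty)$ the *tails* of that coordinate. Its PDF is $\pi_i$, and the mass of a tail $T$ is $P_i(T)=\int_T\pi_i\,du$. We use the same class of policies as the original result.

**Definition 3.1 (compatible PDF).** The PDF $\pi_i$ is *compatible* if it is differentiable in $\theta$ and, for each tail $T$,
$$\int_T\nabla\pi_i\,du=\nabla P_i(T),$$
with both sides defined and finite.

The conventional score, the CAPG score, and their difference are
$$
\psi_i(u)=\nabla\log\pi_i(u),\qquad
\bar\psi_i(u)=\begin{cases}\psi_i(u)&\text{if }\alpha_i<u<\beta_i,\\ \nabla\log P_i(T)&\text{if }u\text{ is in the tail }T,\end{cases}
\qquad \delta_i=\psi_i-\bar\psi_i .
$$
Thus $\delta_i=0$ between the bounds, and on each tail
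$$
\int_T\delta_i\,\pi_i\,du=\int_T\nabla\pi_i\,du-P_i(T)\,\nabla\log P_i(T)=0. \tag{1}
$$

### 3.1. Scalar actions

We begin with a single coordinate and omit its index. Let $a$ and $b$ be functions of $u$ that are constant on each tail. Between the bounds, $a+b\delta=a$. On a tail $T$, equation (1) removes every term linear in $\delta$:
$$
\int_T(a+b\delta)\,\pi\,du=\int_Ta\,\pi\,du,\qquad
\int_T(a+b\delta)^2\,\pi\,du=\int_T(a^2+b^2\delta^2)\,\pi\,du .
$$
Since $a$ is constant on $T$, taking absolute values in the first equation gives $\int_T|a|\,\pi\,du\le\int_T|a+b\delta|\,\pi\,du$. Adding the three intervals proves the following.

**Lemma 3.1.** *Suppose $\pi$ is compatible and $a,b:\mathbb R\to\mathbb R$ are measurable and constant on each tail. Then*
$$
\mathbb E[(a+b\delta)^2]=\mathbb E[a^2]+\mathbb E[b^2\delta^2],\qquad \mathbb E|a|\le\mathbb E|a+b\delta| .
$$
*If $a+b\delta$ is integrable, then also $\mathbb E[a+b\delta]=\mathbb E[a]$.*

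The function $a$ need not be related to this coordinate's score. It can therefore absorb the scores of all the other coordinates, which is how we use it next.

### 3.2. Vector actions

**Theorem 3.2.** *Let $d\ge1$, and suppose $\pi(\mathbf u)=\prod_i\pi_i(u_i)$ with each $\pi_i$ compatible. Let $f$ be a measurable real function with $f(\mathbf u)=f(\mathrm{clip}(\mathbf u,\alpha,\beta))$, and put*
$$
X=f(\mathbf u)\sum_i\psi_i(u_i),\qquad Y=f(\mathbf u)\sum_i\bar\psi_i(u_i).
$$
*If $X$ has a finite mean, then so does $Y$, and*
$$
\mathbb E[X]=\mathbb E[Y],\qquad
\mathbb V[X]=\mathbb V[Y]+\sum_{i=1}^d\mathbb E\big[f(\mathbf u)^2\delta_i(u_i)^2\big]. \tag{2}
$$
*In particular, $\mathbb V[Y]\le\mathbb V[X]$.*

*Proof.* Set $Z_0=Y$ and $Z_i=Z_{i-1}+f\delta_i$, so that $Z_d=X$. The function
$$
Z_{i-1}=f\cdot(\psi_1+\dots+\psi_{i-1}+\bar\psi_i+\dots+\bar\psi_d)
$$
depends on $u_i$ only through $f$ and $\bar\psi_i$. With the other coordinates fixed, both are constant on each tail of $u_i$. Apply Lemma 3.1 with $a=Z_{i-1}$ and $b=f$, and integrate over the other coordinates:
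$$
\mathbb E[Z_i^2]=\mathbb E[Z_{i-1}^2]+\mathbb E[f^2\delta_i^2],\qquad
\mathbb E|Z_{i-1}|\le\mathbb E|Z_i|,\qquad
\mathbb E[Z_i]=\mathbb E[Z_{i-1}].
$$
The first two relations have nonnegative integrands. The second shows that every $Z_i$ is integrable, which justifies the third. Chaining these relations over $i=1,\dots,d$ and subtracting the common squared mean gives (2). ∎

When rewards and transitions depend only on the clipped action, we may take $f=Q^{\pi_\theta}(s,\cdot)$. Then $X$ is the conventional estimator and $Y$ is CAPG, which inherits the unbiasedness of $X$ and has no larger variance.

### 3.3. Equality of the variances

Equation (2) already separates the coordinates, so the equality condition can be read off term by term.

**Corollary 3.3.** *In Theorem 3.2, suppose $\mathbb V[Y]<\infty$. Then $\mathbb V[X]=\mathbb V[Y]$ if and only if, for every coordinate $i$ and each of its tails $T$, at least one of the following holds:*

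- *(a) $\psi_i$ is constant on $T$, up to a set of probability zero;*
- *(b) $f=0$ almost surely on the event $\{u_i\in T\}$.*

The appendix contains the short verification.

Fujita & Maeda (2018) state that equality forces (a) on every tail. Corollary 3.3 gives this conclusion, and its converse, whenever $\mathbb V[Y]$ is finite and (b) fails on every tail of positive mass. If $\pi_i$ is positive and $\psi_i$ is continuous, (a) means constancy on all of $T$. The next section shows that the conclusion is false if either proviso is dropped.

## 4. Examples

Consider a continuum-armed bandit with $d=1$, bounds $[-1,1]$, and policy $\mathcal N(\theta,1)$ at $\theta=0$. Here $\psi(u)=u$, which is constant on neither tail. Let $\phi$ be the standard normal PDF and let $q=\int_1^\infty\phi\,du$. Then $\bar\psi=\pm\phi(1)/q$ on the two tails, and integration by parts gives $\int_1^\infty u^2\phi\,du=q+\phi(1)$.

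For the reward $f(u)=c-|\mathrm{clip}(u,-1,1)|$, equation (2) becomes
$$
\mathbb V[X]-\mathbb V[Y]=2(c-1)^2\Big(q+\phi(1)-\frac{\phi(1)^2}{q}\Big)\approx0.063\,(c-1)^2 .
$$
The reduction is strict unless $c=1$. At $c=1$ the reward vanishes on both tails and $X=Y$, so alternative (b) is necessary.

Next take $f(u)=|\mathrm{clip}(u,-1,1)-\tfrac12|^{-1/2}$, with $f(\tfrac12)=0$. Both estimators are integrable and both variances are infinite, although neither (a) nor (b) holds. The finiteness assumption is therefore also necessary.

## 5. Related Work

The estimator and the theorem are due to Fujita & Maeda (2018). Equation (1) is their Lemma 3.1, reproved here. Their proof continues with a six-term decomposition of the scalar variance and a separate variance inequality on the tails. For vector actions, it expands the variance of the sum and matches the covariance of every pair of coordinates by nested integration. Our proof never expands that sum.

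The closest later work is Eisenach et al. (2019). They express the variance reduction exactly as an expected scaled Fisher information of conditional distributions. Their theorem needs more measure theory than ours, but it covers general action transformations and dependent coordinates. In their Section 4.4 they also remark that, for CAPG, one can check $Y=\mathbb E[X\mid\mathrm{clip}(\mathbf u)]$ directly.

That remark gives the simplest earlier route known to us. Turning it into a proof of the full result takes four steps after (1):

1. Identify $\bar\psi_i$ as the conditional expectation of $\psi_i$ given $\mathrm{clip}(u_i)$, whose law has both atoms and a continuous part.
2. Use independence to enlarge the conditioning to the whole clipped vector, so that $f$ can be taken outside.
3. Apply the laws of total expectation and total variance, obtaining the gap $\mathbb E[f^2(\sum_i\delta_i)^2]$.
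4. For the equality clause, show that the $\delta_i$ cannot cancel one another, for example by proving that they remain independent given the clipped vector.

Lemma 3.1 and the telescoping sum replace all four steps. They use only ordinary integrals over intervals, and they produce the gap already split by coordinate.

The underlying devices are classical. Reducing variance by averaging is the principle of Rao (1945) and Blackwell (1947), and Lemma 3.1 is an elementary instance of it. Exchanging one coordinate at a time goes back to Lindeberg (1922). Summing the resulting squared increments is familiar from proofs of the Efron–Stein inequality (Boucheron et al., 2013, Section 3.1). For policy gradients, Wu et al. (2018) hold the other coordinates fixed to construct action-dependent baselines. Our contribution is the resulting short proof for CAPG and the corrected equality condition.

## 6. Discussion

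We have derived the guarantees for CAPG from a one-variable identity applied once per coordinate. The conventional estimator is CAPG plus $d$ terms, each of which leaves the mean unchanged and contributes its own second moment to the variance. For finite variances, the reduction is strict exactly when some tail carries both a nonconstant score and a nonzero value of $f$.

Independence of the coordinates, which the original theorem also assumes, lets us integrate one coordinate while holding the others fixed. For correlated policies, the appropriate estimator is the marginal policy gradient of Eisenach et al. (2019).

## References

Blackwell, D. Conditional expectation and unbiased sequential estimation. *Annals of Mathematical Statistics*, 18(1):105–110, 1947.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

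Eisenach, C., Yang, H., Liu, J., and Liu, H. Marginal policy gradients: A unified family of estimators for bounded action spaces with applications. In *ICLR*, 2019. arXiv:1806.05134.

Fujita, Y. and Maeda, S. Clipped action policy gradient. In *ICML*, 2018. arXiv:1802.07564.

Lindeberg, J. W. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15:211–225, 1922.

Rao, C. R. Information and the accuracy attainable in the estimation of statistical parameters. *Bulletin of the Calcutta Mathematical Society*, 37:81–91, 1945.

Sutton, R. S., McAllester, D., Singh, S., and Mansour, Y. Policy gradient methods for reinforcement learning with function approximation. In *NIPS*, 1999.

Williams, R. J. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256, 1992.

Wu, C., Rajeswaran, A., Duan, Y., Kumar, V., Bayen, A. M., Kakade, S., Mordatch, I., and Abbeel, P. Variance reduction for policy gradient with action-dependent factorized baselines. In *ICLR*, 2018. arXiv:1803.07246.

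## Appendix

*Proof of Corollary 3.3.* By (2), equality holds exactly when $f\delta_i=0$ almost surely for every $i$. This is automatic between the bounds. Tails of mass zero satisfy (a) and (b) vacuously, so consider a tail $T$ of positive mass.

Let $f_T$ be $f$ with $u_i$ set to the endpoint of $T$. It agrees with $f$ on $\{u_i\in T\}$ and depends only on the other coordinates. By independence,
$$
\Pr(u_i\in T,\ f\delta_i\ne0)=\Pr(f_T\ne0)\,\Pr(u_i\in T,\ \delta_i\ne0).
$$
The first factor is zero exactly under (b). If the second is zero, then $\psi_i$ equals the constant $\bar\psi_i$ almost surely on $T$, which gives (a). Conversely, under (a) the function $\delta_i$ is almost surely constant on $T$, and (1) forces that constant to be zero. ∎
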